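# Stochastic Gradient MCMC with Stale Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

In a distributed stochastic gradient MCMC (SG-MCMC) system, whatever one worker learns reaches the others late. A central server suffers this delay at every adaptive step. Independent chains avoid it, but each pays the whole burn-in. We show that a third architecture can be polynomially faster than both.

Consider an $\alpha$-strongly log-concave, $\beta$-smooth posterior on $\mathbb R^d$, with light-tailed gradient noise of size $\sigma$. One machine is known to draw a high-accuracy sample with $\tilde O(S)$ gradients, where $S=(\sigma^2+\beta\sqrt d)/\alpha$. We prove that $W$ workers, whose messages take as long as $\tau$ gradient evaluations, can do so in time
$$\tilde O\big(S/W+\sqrt{\tau S}\big).$$
The speedup is linear up to $W=\sqrt{S/\tau}$ and needs only $\tilde O(W)$ communication rounds, whatever the condition number.

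If the noise merely has bounded variance and the latency is large, polynomially many workers achieve time $\tilde O(\sqrt{\tau\sigma^2/\alpha})$. In the same setting optimization needs time $\tilde\Omega(\sigma^2/\alpha)$, so sampling tolerates latency provably better than optimization.

## 1 Introduction

SG-MCMC [2] makes Bayesian learning possible on large datasets by replacing full gradients with minibatch estimates. The estimates are noisy, so many are needed for each effective sample, and it is natural to spread them over many workers. Communication takes time, however, and each worker must then act on stale information.

Chen, Ding, Li, Zhang and Carin [1] analyzed this situation for a server fed with stale gradients, and for several independent servers. Their bounds give a linear speedup in the variance of a sample average. For a single chain they give none in the bias or the mean squared error (MSE), because the staleness grows with the number of workers. They left architectures with local computation, such as elastic coupling, for future work.

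Optimization suggests that such architectures cannot help. For smooth convex problems with bounded-variance noise, Woodworth et al. [4] proved that the better of a minibatch server and a single machine is optimal up to logarithmic factors. We show that this dichotomy fails for sampling.

- **Linear speedup in the actual error.** For light-tailed noise, an elastic architecture samples in time $\tilde O(S/W+\sqrt{\tau S})$, with polylogarithmic dependence on the accuracy (Theorem 2). When $\sigma^2\ge\beta\sqrt d$ and $W\le\sqrt{S/\tau}$, this matches the lower bound for systems with no latency at all.
- **A separation from optimization.** Under bounded variance, put $\rho=\sigma^2/(\alpha\tau)$. On one and the same class of problems, sampling takes time $\tilde O(\tau\sqrt\rho)$, while optimization takes $\tilde\Omega(\tau\rho)$ (Theorems 4 and 6).
- **A limit.** On that class, sampling takes time $\tilde\Omega(\tau\rho^{1/3})$. We do not close the gap between the exponents $1/3$ and $1/2$.

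**Related Work.** The single-machine bound $\tilde O(S)$ is from [3]. With exact gradients its term $\beta\sqrt d/\alpha$ can be improved [15, 16, 26], but the noise term cannot. Delayed Langevin updates are studied in [7], and federated samplers in [8, 9]. Parallel Picard samplers [10, 11] use a number of rounds polynomial in $\kappa=\beta/\alpha$; see [12] for current bounds. Elastic coupling was introduced in [5] and applied to SG-MCMC in [6]. We know of no earlier sampler with a linear speedup whose number of rounds is free of polynomial dependence on $\kappa$.

Several ingredients are borrowed.

- The augmented distribution is that of the proximal sampler [13].
- The local moves use the boomerang process [14], which was combined with proximal sampling in [15].
- The acceptance test is first-order rejection sampling, as in [3, 16]. Verifying a block of predicted steps also appears in [25].
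- The entropy argument adapts Lu's optimal transport method [17] and its versions for randomized Hamiltonian Monte Carlo [18, 19, 20].
- Metropolis correction of noisy trajectories appears in [21], and its analysis through entropy contraction is close to [20].
- The lower bounds combine [22] with a rare-event oracle of the kind used in [4].

The main new ingredient is a stochastic gradient sampler that is both highly accurate and reproducible up to a dimension-free error. It lets us run an exact momentum process in parallel with only polylogarithmic overhead in work.

## 2 Stochastic Gradient MCMC under Latency

The posterior is $\pi\propto e^{-U}$ on $\mathbb R^d$, and $\gamma$ denotes $\mathcal N(0,I)$. Throughout, $U\in C^2$ and $\alpha I\preceq\nabla^2U\preceq\beta I$. The minimizer satisfies $\sqrt\alpha\|\theta^*\|\le R_0$. All these parameters are known.

A query at $\theta$ returns $g(\theta)=\nabla U(\theta)+\xi$, using fresh randomness, with $\mathbb E\xi=0$. The law of $\xi$ is unknown and may depend on $\theta$. We use one of two conditions:
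$$\text{(LT)}\quad \mathbb E e^{\|\xi\|/\sigma}\le2,\qquad\qquad\text{(BV)}\quad\mathbb E\|\xi\|^2\le\sigma^2 .$$
The oracle is a black box, as in [3, 4]. Individual minibatch gradients need not be Lipschitz, and minibatches cannot be reused.

There are $W$ workers. Each makes one query per unit of time, and other arithmetic is not counted. A message takes $\tau\in\mathbb N$ units of time. This corresponds to a staleness of order $\tau W$ server iterations in [1]. In time $T$ the system computes at most $L=WT$ gradients.

An *$\varepsilon$-sample* is a random vector whose law is within total variation distance $\varepsilon\le1/2$ of $\pi$. The notation $\tilde O$ hides a fixed power of the logarithm of the parameters, including $1/\varepsilon$.

## 3 Stochastic Gradient MCMC with Stale Anchors

### 3.1 The algorithm

Rescale so that $\alpha=1$. For $\eta\in(0,1]$ and an *anchor* $y\in\mathbb R^d$, define the tethered posterior
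$$\pi_\eta(x|y)\propto\exp\big(-U(x)-\|x-y\|^2/2\eta\big),$$
and let $m_\eta(y)$ be its mean. Put $\nu=\pi*\mathcal N(0,\eta I)$. If $Y\sim\nu$ and $X\sim\pi_\eta(\cdot|Y)$, then $X\sim\pi$. It therefore suffices to sample the anchor.

**The anchor process.** Give the anchor a momentum $P$ and attach it to $X$ by a spring:
$$\dot Y=P,\qquad\dot P=(X-Y)/\eta.\tag{1}$$
The point $X$ is constant except at *ticks*, when it is redrawn from $\pi_\eta(\cdot|Y)$. Both operations preserve $\Pi=\nu(dy)\,\pi_\eta(dx|y)\,\gamma(dp)$.

An *epoch* starts with a fresh $P\sim\gamma$ and a tick. Further ticks form a Poisson process of rate $1/\eta$. The epoch lasts for an independent time with density $(8-t)/32$ on $[0,8]$.

**Workers.** A worker implements a tick by a routine $\mathrm{LOCAL}(y,\zeta)$, given in Appendix B, which uses $\tilde O(\eta S)$ gradients. The *seed* $\zeta$ is a list of standard Gaussian vectors. Two calls with the same anchor and seed, but different minibatches, return points within distance $\tilde O(\sqrt\eta)$. Independent draws can be $\sqrt{\eta d}$ apart.

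**Windows.** Let $\Lambda$ be the logarithmic factor defined in Appendix A. Draw all tick times in advance, and cut each epoch into windows of length at most $\Lambda^{-4}\sqrt\eta$. Consider a window with ticks $t_1<\dots<t_n$ and values $x_1,\dots,x_n$. Solving (1) gives the anchors
$$y_j=b_j+\sum_{i<j}a_{ji}x_i,\qquad a_{ji}=\frac1{\sqrt\eta}\int_{t_i}^{t_{i+1}}\sin\frac{t_j-t}{\sqrt\eta}\,dt.\tag{2}$$
Here $b_j$ is determined by the tick times and the state at the start of the window. Each anchor depends on all earlier ticks. Algorithm 1 nevertheless runs the ticks simultaneously, at stale anchors, and then corrects for the staleness.

> **Algorithm 1: one window**
>
> 1. Assign each tick $j$ to a worker, which draws a seed $\zeta_j$. Set $y_j^0=b_j$.
> 2. For $k=0,\dots,k_*=C\Lambda$: the workers compute $x_j^k=\mathrm{LOCAL}(y_j^k,\zeta_j)$ in parallel, and the server sets $y_j^{k+1}=b_j+\sum_{i<j}a_{ji}x_i^k$.
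> 3. Put $x_j=x_j^{k_*}$, $\hat y_j=y_j^{k_*}$ and $y_j=y_j^{k_*+1}$. Draw $N\sim\mathrm{Poisson}(2)$, and generate $N$ conditionally independent copies of
> $$Z=\eta^{-1}\sum_j\langle y_j-\hat y_j,\;x_j-x_j'\rangle.$$
> Here $s$ is uniform on $[0,1]$, and $x_j'$ is the output of LOCAL at $\hat y_j+s(y_j-\hat y_j)$ with a fresh seed.
> 4. Clip the copies $Z_1,\dots,Z_N$ to $[-1,1]$. With probability $\prod_l(1+Z_l)/2$, advance (1) using $x_1,\dots,x_n$. Otherwise return to step 1.

The sampler starts from $Y\sim\mathcal N(0,(1+\eta)I)$, runs $C\Lambda$ epochs, and returns a fresh call of LOCAL at the final anchor.

### 3.2 Convergence analysis

The anchor process mixes at a rate that does not depend on $\eta$, $\kappa$ or $d$.

**Lemma 1.** *One exact epoch multiplies $\mathrm{KL}(\mathrm{law}(Y)\|\nu)$ by at most $7/8$.*

There are thus $\tilde O(\eta^{-1/2})$ windows. We show that each takes time $\tilde O(\tau+\eta S)$ on $\eta^{-1/2}$ workers. Choosing $\eta=\max(\tau/S,W^{-2})$ gives the main result.

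**Theorem 2.** *Assume (LT). For all $W,\tau\ge1$, an $\varepsilon$-sample can be produced in time*
$$T=\tilde O\Big(\frac SW+\sqrt{\tau S}\Big),\qquad S=\frac{\sigma^2+\beta\sqrt d}{\alpha}.$$
*The algorithm uses $\tilde O(S)$ gradients in total and $\tilde O(\min\{W,\sqrt{S/\tau}\})$ communication rounds. In each round a worker sends and receives $\tilde O(1)$ vectors.*

**Bias and MSE.** The quantity studied in [1] is a posterior average $\bar\phi=\int\phi\,d\pi$.

**Corollary 3.** *Assume (LT) and $|\phi|\le1$. Suppose that $T$ exceeds $S/W+\sqrt{\tau S}$ by a sufficiently large polylogarithmic factor. Then in time $T$, with $L=WT$, one can compute a sample average $\hat\phi$ such that*
$$|\mathbb E\hat\phi-\bar\phi|\le2/L,\qquad\mathbb E(\hat\phi-\bar\phi)^2=\tilde O(S/L).$$

Past this burn-in, the latency enters these bounds only through logarithms.

### 3.3 Extension to bounded variance

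Under (BV), part of the gradient can be carried by minibatches too rare for one worker to see. A worker can still propose a move, and the others can verify it together in one round.

**Theorem 4.** *Assume (BV). Let $\rho=\sigma^2/(\alpha\tau)\ge1$ and $M=\kappa d\rho(2+R_0)/\varepsilon$. There is an absolute constant $C$ such that, if $W,\tau\ge M^C$, an $\varepsilon$-sample can be produced in time*
$$T\le C\tau\sqrt\rho\,\log^CM=\tilde O\big(\sqrt{\tau\sigma^2/\alpha}\big).$$

This result uses polynomially many workers and does not claim a linear speedup.

## 4 Applications to Distributed SG-MCMC Systems

We now compare architectures. The first bound is the standard statistical limit.

**Proposition 5.** *Under either noise condition, a $0.1$-sample requires $L\ge c\sigma^2/\alpha$ gradients in the worst case. For $\phi=\mathrm{sign}(\theta_1)$, the worst-case MSE is at least $c\min\{1,\sigma^2/(\alpha L)\}$.*

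Suppose $\sigma^2\ge\beta\sqrt d$. Then the MSE in Corollary 3 is optimal up to logarithms, and so is the time in Theorem 2 for $W\le\sqrt{S/\tau}$.

Call an algorithm *server-driven* if every query depends only on answers obtained at least $\tau$ time units earlier. The single-chain system of [1] has this form, whichever update rule its server uses.

**Theorem 6.** *Fix $k$, and let $\rho$ be a sufficiently large integer. Take $\alpha=1$, $d=R_0=\rho^3$, $\beta=\rho^4$, $\sigma^2=\rho\tau$ and $W\le\rho^k$. The following worst-case bounds hold, with $c=c(k)>0$.*

*(a) Under (BV), finding $\theta$ with $U(\theta)\le\min U+1$, with probability $1/2$, requires $T\ge c\tau\rho/\log\rho$.*

*(b) Under (BV), a $0.1$-sample requires $T\ge c\tau\rho^{1/3}/\log^3\rho$.*

*(c) Under (LT), if $\tau\ge\rho^5$, a server-driven $0.1$-sample requires $T\ge\tau\rho$.*

**Single-chain and multiple-chain systems.** In the setting of (c) we have $S\le2\tau\rho$. A central server needs time $\Omega(S)$. By Proposition 5, so does a chain running alone on one worker. Theorem 2 achieves $\tilde O(S/\sqrt\rho)$ with $\lceil\sqrt\rho\rceil$ workers.

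**Sampling and optimization.** Part (a) is the conclusion of [4], restated for our range of parameters. Take $W=\tau=\rho^k$ with $k$ large. Finding a near-maximizer of the posterior density takes time $\tilde\Omega(\tau\rho)$. By Theorem 4, the same workers with the same oracle can sample the posterior in time $\tilde O(\tau\sqrt\rho)$.

## 5 Conclusion

Tethering workers to a shared anchor with momentum gives SG-MCMC a linear speedup in its actual error. The price of latency is at most the geometric mean of the latency and the single-machine time, up to logarithms. Under bounded variance, no such bound holds for optimization. The exact exponent of $\rho$ remains open, as does linear speedup under (BV) alone. We have not optimized the logarithmic factors or tested the algorithm numerically.

---

# Supplementary Material

## A Notation

We take $\alpha=1$. In Appendices B–D, put $M=2+S+\tau+W+R_0+1/\varepsilon$ and $\Lambda=\lceil C_0\log M\rceil$. The letter $C$ denotes absolute constants independent of $C_0$, which is chosen last.

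A quantity is *polynomial* if it is at most $(M\Lambda)^C$, and *negligible* if it is at most $M^Ce^{-\Lambda/C}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. A sum of polynomially many negligible quantities is below $\varepsilon$ once $C_0$ is large. Random counts in the algorithm are capped at bounds that hold w.o.p.

**Truncation.** Let $e$ be a centered vector with polynomial variance, and suppose $\|e\|\le r$ w.o.p. Then $e1_{\|e\|\le r}-\mathbb E[e1_{\|e\|\le r}]$ is centered and bounded by $2r$. By Cauchy–Schwarz, it differs negligibly from $e$ w.o.p. We apply this operation conditionally to martingale differences.

**Tethered posteriors.** The law $\pi_\eta(\cdot|y)$ is $(1+1/\eta)$-strongly log-concave. Its covariance is therefore at most $\frac\eta{1+\eta}I$. It is sub-Gaussian with variance proxy $\eta$, and it satisfies Talagrand's inequality $W_2^2\le2\eta\,\mathrm{KL}$.

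As $y$ varies, these laws form an exponential family. Its log-partition function has gradient $m_\eta/\eta$ and Hessian $\mathrm{Cov}/\eta^2\preceq I/\eta$. Hence $m_\eta$ is $1$-Lipschitz. Writing $\mu=\pi_\eta(\cdot|y)$ and $\mu'=\pi_\eta(\cdot|y')$, we also get
$$\mathrm{KL}(\mu'\|\mu)\le\frac{\|y-y'\|^2}{2\eta},\quad W_2(\mu',\mu)\le\|y-y'\|,\quad\mathbb E_\mu\Big(\frac{d\mu'}{d\mu}\Big)^2\le e^{\|y-y'\|^2/\eta}.\tag{3}$$
Finally, $\nu=e^{-V}$ satisfies $\nabla V(y)=(y-m_\eta(y))/\eta$ and $\frac12I\preceq\nabla^2V\preceq I/\eta$.

## B The Local Sampler

Put $h=1/(\Lambda^4S)$. We first sample a tightly tethered posterior.

> **STEP$(w,\zeta)$**
>
> 1. Starting from $c=w$, repeat $c\leftarrow w-hg(c)$ for $C\Lambda$ iterations.
> 2. Put $G(z)=\sqrt h\,g(c+\sqrt hz)+(c-w)/\sqrt h$. A *turn* follows $\dot z=v$, $\dot v=-z$ for a quarter period. At the points of a unit-rate Poisson process it evaluates $G=G(z)$. With probability $\min\{1,\langle v,G\rangle_+\}$ it then reflects $v$ in the hyperplane $G^\perp$.
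> 3. From $z=0$, make $\Lambda$ turns, each with a fresh $v\sim\gamma$, and then one turn with $v=\zeta$. Return $c+\sqrt hz$.

**Lemma 7.** *Let $\|w\|\le e^{3\Lambda}$ and $\zeta\sim\gamma$. W.o.p., STEP uses $O(\Lambda)$ queries. Its output agrees w.o.p. with a vector $x$ of law exactly $\pi_h(\cdot|w)$, and*
$$\|x-m_h(w)-\sqrt h\,\zeta\|\le\Lambda^2\sqrt h\qquad\text{w.o.p.}$$

*Proof.* The map $c\mapsto w-h\nabla U(c)$ is a $\frac12$-contraction. Each noise vector has norm at most $\Lambda\sqrt S$ w.o.p. So step 1 ends w.o.p. with $\|c-w+h\nabla U(c)\|\le4h\Lambda\sqrt S$. Condition on such a $c$. On the exceptional event, let $x$ be an independent exact draw.

In the variable $z$ the target is $q\propto e^{-\|z\|^2/2-f(z)}$. Here $f$ is convex, $\nabla f=\mathbb EG$, and $\|\nabla f(z)\|\le4/\Lambda+h\beta\|z\|$. The law $q$ is $1$-strongly log-concave, with mode in the unit ball. Since $h\beta\sqrt d\le\Lambda^{-4}$, for $z\sim q$ we have
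$$\|G(z)\|\le6/\Lambda\ \text{ w.o.p.},\qquad\|\mathbb Ez\|=\|\mathbb E\nabla f(z)\|\le1.$$

Consider the uncapped process, which reflects in $G^\perp$ at rate $\langle v,G\rangle_+$, averaged over the law of $G$. It conserves $\|z\|^2+\|v\|^2$, so its rate is bounded along each path. It also preserves $q\otimes\gamma$. Indeed, the rotation changes this density at relative rate $\langle v,\nabla f\rangle$, and the reflections change it at relative rate
$$\mathbb E[\langle v,G\rangle_--\langle v,G\rangle_+]=-\langle v,\nabla f\rangle.$$

In stationarity, $\langle v,G\rangle/\|G\|$ is standard normal given $(z,G)$ with $G\ne0$. Thus $\mathbb E(\langle v,G\rangle-1)_+$ is negligible. The capped and uncapped processes started from $z\sim q$ therefore agree w.o.p.

With probability at least $e^{-2}$, a turn contains no Poisson point. Its final position is then its initial velocity, whatever its initial position was. Use the same velocities and Poisson points for the process started at $0$ and the stationary one. They merge w.o.p. within $\Lambda$ turns. Let $x$ be the output of the stationary uncapped process.

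The last turn has at most $\Lambda$ reflections w.o.p. Each changes $v$ by a vector of norm $2\langle v,G\rangle/\|G\|$. By stationarity, the expected number of changes larger than $2\sqrt\Lambda$ is negligible. The flow is a rotation, so the final $z$ lies within $2\Lambda^{3/2}$ of $\zeta$ w.o.p. Finally, $m_h(w)=c+\sqrt h\,\mathbb E_qz$. ∎

Let $1/S\le\eta\le1$, $\lambda=1-h/\eta$ and $K=\lceil C\Lambda\eta/h\rceil$. The seed is $\zeta=(\zeta_k,\zeta_k')_{k<K}$.

> **LOCAL$(y,\zeta)$.** Set $x_0=y$ and return $x_K$, where
> $$w_k=\lambda x_k+(1-\lambda)y+\sqrt{h\lambda}\,\zeta_k,\qquad x_{k+1}=\mathrm{STEP}(w_k,\zeta_k').$$

**Lemma 8.** *There are an ideal randomized routine and a map $\Psi(y,\zeta)$, $3$-Lipschitz in $y$, with the following properties for a standard Gaussian seed.*

*(i) The ideal output $x$ has law exactly $\pi_\eta(\cdot|y)$.*

*(ii) If $\|y\|\le e^{2\Lambda}$, then $x$ agrees w.o.p. with $\mathrm{LOCAL}(y,\zeta)$.*

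*(iii) If $\|y\|\le e^{2\Lambda}$, then $e=x-\Psi(y,\zeta)$ is centered, has polynomial variance, and satisfies $\|e\|\le\Lambda^3\sqrt\eta$ w.o.p.*

*Proof.* For $\|y\|>e^{2\Lambda}$, take an independent exact draw. Otherwise replace each STEP by the exact draw of Lemma 7.

Note that $1/\eta+\lambda/h=1/h$. So if $x_k\sim\pi_\eta(\cdot|y)$, its conditional law given $w_k$ is $\pi_h(\cdot|w_k)$. The exact chain is therefore a Gibbs sampler for $\pi_\eta(\cdot|y)$. By (3), each step contracts $W_2$ by the factor $\lambda$. In particular $\|w_k\|\le e^{3\Lambda}$ w.o.p., as Lemma 7 requires.

Apply (3) and Pinsker's inequality at the last step. The total variation error is at most $\lambda^Ke^{3\Lambda}/\sqrt h$, which is negligible. A maximal coupling gives (i) and (ii).

For (iii), let $\bar x_k$ follow the same recursion with $\mathrm{STEP}(w,\zeta')$ replaced by $m_h(w)+\sqrt h\zeta'$. The map $\Psi_0(y,\zeta)=\bar x_K$ is $1$-Lipschitz in $y$ and has polynomial variance. The differences $\delta_k=x_k-\bar x_k$ satisfy
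$$\delta_{k+1}=A_k+e_k,\qquad\|A_k\|\le\lambda\|\delta_k\|.$$
Here $A_k$ is determined by the past and $\zeta_k$, and $e_k=x_{k+1}-m_h(w_k)-\sqrt h\zeta_k'$ is centered given these.

Truncate the $e_k$ at $\Lambda^2\sqrt h$. Since $m_h$ is $1$-Lipschitz, this changes $x_K$ negligibly w.o.p. For $p\ge2$, the function $t\mapsto\|A_k+te_k\|_{L^p}^2$ has derivative zero at $0$. By Hölder's inequality its second derivative is at most $2(p-1)\|e_k\|_{L^p}^2$. Taking $p=\Lambda$ gives
$$\|\delta_{k+1}\|_{L^\Lambda}^2\le\lambda^2\|\delta_k\|_{L^\Lambda}^2+4\Lambda^5h,\qquad\text{so}\qquad\|\delta_K\|^2_{L^\Lambda}\le4\Lambda^5\eta.$$

By Markov's inequality, $\|x-\Psi_0\|\le6\Lambda^{5/2}\sqrt\eta$ w.o.p. The vector $x-\Psi_0$ has polynomial variance, so its mean $m_\eta(y)-\mathbb E\Psi_0(y,\zeta)$ obeys the same bound up to a negligible term. This mean is $2$-Lipschitz in $y$. Adding it to $\Psi_0$ defines $\Psi$. ∎

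## C Proof of Lemma 1

The following calculation is a version of [17, Sections 4–5]. We include it because we need it for two different processes.

Let $\nu=e^{-V}$ be any probability density with $\nabla^2V$ bounded and at least $\frac12I$. Let $\dot Y=P$ and $\dot P=\omega(X-Y)$, with $X$ constant in time and $\omega\ge0$. Let $\mathcal T_t$ be the Brenier map from the law of $Y_t$ to $\nu$, and put $Y_t^*=\mathcal T_t(Y_t)$. Define
$$F(t)=\tfrac12W_2^2(Y_t,\nu),\qquad K_t=\mathrm{KL}(Y_t\|\nu),$$
$$I_t=\mathbb E\,\mathrm{KL}(\mathrm{law}(P_t|Y_t)\|\gamma),\qquad\chi_t=\mathbb E[V(Y_t)-V(Y_t^*)].$$

The function $F$ is an infimum, over couplings, of functions with locally uniformly bounded second derivatives. It is therefore locally semiconcave. Call the initial state *regular* if it is a bounded random vector plus an independent nondegenerate Gaussian.

**Lemma 9.** *For a regular initial state, in the sense of distributions,*
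$$F''\le2I_t-K_t+\chi_t+\mathbb E\langle Y_t-Y_t^*,\dot P_t\rangle.$$

*Proof.* Let $\varrho$ be the density of $Y_t$. Let $u(y)$ and $\Sigma(y)$ be the conditional mean and covariance of $P_t$ given $Y_t=y$. Regularity makes $u$, $\Sigma$ and $\log\varrho$ smooth in $(t,y)$, with derivatives of polynomial growth. It also makes $\nabla u$ and $\Sigma$ bounded, and $\Sigma$ positive definite.

The flow of $u$ transports the law of $Y_t$ to that of $Y_{t\pm s}$. By the moment equations, its acceleration is $\mathbb E[\dot P|Y]-\varrho^{-1}\mathrm{div}(\varrho\Sigma)$. Couple both transported points with $Y_t^*$. This bounds the upper symmetric second derivative of $F$ by
$$\mathbb E\|u\|^2+\mathbb E\langle Y-Y^*,\dot P\rangle-\int\langle y-\mathcal T(y),\mathrm{div}(\varrho\Sigma)\rangle\,dy.$$

The distributional derivative of $\mathcal T$ is a positive semidefinite matrix measure. Write $\nabla\mathcal T$ for its absolutely continuous part. Integration by parts bounds the last term, including its sign, by $\mathbb E\,\mathrm{tr}(\Sigma-\Sigma\nabla\mathcal T)$. Cutoff errors vanish because $\mathcal T\in L^2(\varrho)$ and $\Sigma$ is bounded. Next,
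$$\mathrm{tr}(\Sigma\nabla\mathcal T)\ge d+\log\det\Sigma+\log\det\nabla\mathcal T.$$
The Monge–Ampère equation $\varrho=e^{-V\circ\mathcal T}\det\nabla\mathcal T$ holds almost everywhere [24]. It gives $\mathbb E\log\det\nabla\mathcal T=K_t-\chi_t$. Since Gaussians maximize entropy for a given covariance,
$$\mathbb E\big[\|u\|^2+\mathrm{tr}\,\Sigma-d-\log\det\Sigma\big]\le2I_t.$$
This proves the pointwise bound. By semiconcavity, the singular part of $F''$ is nonpositive. ∎

**Jumps.** Suppose that $X$ or $P$ jumps at time $t$. Coupling $Y_{t\pm s}$ with $Y_t^*$ gives
$$F'(t+)-F'(t-)\le\mathbb E\langle Y_t-Y_t^*,P_{t+}-P_{t-}\rangle.\tag{4}$$
In the same way $F'(0+)\le0$ when $P_0$ is centered and independent of $Y_0$. Talagrand's inequality gives $F(0)\le2K_0$. Hence
$$0\le F(8)\le2K_0+\int_0^8(8-t)\,F''(dt).\tag{5}$$

**Removing regularity.** Let the state at the start of an interval between jumps have finite second moment and finite differential entropy. Condition it to lie in a large ball, and add a small independent Gaussian. These regular laws converge in $W_2$, and the lower limit of their entropies is at least the original entropy.

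Thus $F$, $\chi_t$ and the expected energies converge. The upper limit of the relative entropy of the full state is at most its original value. Relative entropies of marginals are nonnegative and lower semicontinuous, and they enter (6) and (10) below only with negative signs. By Fatou's lemma, those two inequalities hold without regularity.

*Proof of Lemma 1.* Assume $K_0<\infty$, and condition on the tick times. Let $H_t$ be the relative entropy of $(X_t,Y_t,P_t)$ with respect to $\Pi$. Put
$$\Gamma_t=H_t-\mathrm{KL}\big((Y_t,P_t)\,\|\,\nu\otimes\gamma\big).$$
We have $H_0=K_0$. The function $H_t$ is constant between ticks and drops by $\Gamma_{t-}$ at each tick. The quantity $\Gamma_{t-}$ depends only on earlier ticks. So, averaging over tick times, the Poisson compensation formula gives
$$\mathbb E\int_0^8\Gamma_t\,\frac{dt}\eta\le K_0.$$

Write $\dot P=-\nabla V(Y)+(X-m_\eta(Y))/\eta$. Strong convexity gives
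$$\mathbb E\langle Y-Y^*,\nabla V(Y)\rangle\ge\chi_t+\tfrac14\mathbb E\|Y-Y^*\|^2.$$
Talagrand's inequality and convexity of relative entropy give $\mathbb E\|\mathbb E[X|Y]-m_\eta(Y)\|^2\le2\eta\Gamma_t$. Therefore
$$\eta^{-1}\mathbb E\langle Y-Y^*,X-m_\eta(Y)\rangle\le\tfrac14\mathbb E\|Y-Y^*\|^2+2\Gamma_t/\eta.$$
Since $I_t\le H_t-K_t$, Lemma 9 yields
$$F''\le2H_t-3K_t+2\Gamma_t/\eta.\tag{6}$$
By (4), this also holds across ticks. Insert it in (5) and average over the tick times:
$$3\int_0^8(8-t)\,\mathbb EK_t\,dt\le(2+64+16)K_0.$$
By convexity, the relative entropy at the end of the epoch is at most $\frac{82}{96}K_0\le\frac78K_0$. ∎

## D Proof of Theorem 2 and Corollary 3

If $\tau>S$, let one worker play all roles, which is the case $W=\tau=1$. So assume $\tau\le S$, and put $\eta=\max(\tau/S,W^{-2})$.

The initial relative entropy is at most $\mathrm{KL}(\gamma\|\pi)\le\beta(d+R_0^2)/2$. By Lemma 1, the exact process has negligible error after $C\Lambda$ epochs.

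Fix the durations and tick times. W.o.p. all gaps between ticks are at most $\Lambda\eta$, and each window has $n\le\Lambda/\sqrt\eta$ ticks. Then (2) gives
$$0\le a_{ji}\le\Lambda^{-3}\sqrt\eta,\qquad\sum_ia_{ji}\le\Lambda^{-8},\qquad\sum_ia_{ji}^2\le\Lambda^{-11}\sqrt\eta.\tag{7}$$
The relative entropy of the exact process never increases, so its state has polynomial second moment. W.o.p. its norm is at most $e^\Lambda$ at the start of every window. It suffices to show that Algorithm 1 simulates one window from such a state with negligible error.

**Step 1: ideal calls.** Use the ideal routine of Lemma 8 throughout an attempt. Let $\mathcal F_j$ be generated by the seeds and outputs of ticks $1,\dots,j$ in all sweeps. Because (2) is strictly triangular, every $y_j^k$ is $\mathcal F_{j-1}$-measurable. The seed $\zeta_j$ is independent of $\mathcal F_{j-1}$. So Lemma 8 applies to each call conditionally on $\mathcal F_{j-1}$, even though seeds are reused.

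W.o.p. the norm of each output exceeds that of its anchor by at most a polynomial. By (7), all anchors then have norm at most $Ce^\Lambda$. The real and ideal runs therefore agree w.o.p., and we analyze the ideal run.

**Step 2: the stale anchors are accurate.** Write $x_i^k=\Psi(y_i^k,\zeta_i)+e_i^k$. Stop the sums below if an anchor exceeds $e^{2\Lambda}$ in norm, which w.o.p. does not happen. For fixed $k$, the $e_i^k$ are martingale differences in $i$. Truncation, the Azuma–Hoeffding inequality in Hilbert space [23], and (7) give w.o.p.
$$\Big\|\sum_{i<j}a_{ji}e_i^k\Big\|\le r:=3\Lambda^{-2}\eta^{3/4}\qquad\text{for all }j,k.$$
Since $\Psi$ is $3$-Lipschitz,
$$\max_j\|y_j^{k+1}-y_j^k\|\le\tfrac12\max_j\|y_j^k-y_j^{k-1}\|+2r.$$
After $C\Lambda$ sweeps the left side is at most $5r$. As $25nr^2/\eta\le225\Lambda^{-3}$, the event
$$\mathcal E=\Big\{\sum_j\|y_j-\hat y_j\|^2/\eta\le\Lambda^{-2}\Big\}$$
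holds w.o.p.

**Step 3: the likelihood ratio.** Let $Q$ be the law of steps 1–2 of the algorithm, and define
$$e^{\ell}=\prod_j\frac{\pi_\eta(x_j|y_j)}{\pi_\eta(x_j|\hat y_j)}.$$
Given $\mathcal F_{j-1}$, the point $x_j$ has law $\pi_\eta(\cdot|\hat y_j)$. Also, $y_j$ is the true anchor determined by $x_1,\dots,x_{j-1}$. Conditioning successively from $j=n$ down to $1$ shows that $e^\ell Q$ is a probability measure. Under it, $(x_1,\dots,x_n)$ has exactly the law of the ticks of the anchor process.

Let $e^{\ell'}$ be the same product, stopped before the first index at which the partial sum defining $\mathcal E$ exceeds $\Lambda^{-2}$. This stopping rule is predictable. By (3), $\mathbb E_Qe^{\ell'}=1$ and $\mathbb E_Qe^{2\ell'}\le e$. We have $\ell=\ell'$ on $\mathcal E$. So for every $\mathcal F_n$-measurable event $\mathcal G\subseteq\mathcal E$,
$$\mathbb E_Q[e^\ell1_{\mathcal G^c}]=\mathbb E_Q[e^{\ell'}1_{\mathcal G^c}]\le\sqrt{e\,Q(\mathcal G^c)}.\tag{8}$$

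**Step 4: the acceptance test.** The log-partition function has gradient $m_\eta/\eta$, so $\ell=\mathbb E[Z|\mathcal F_n]$. Put $u_j=(y_j-\hat y_j)/\eta$ and $y_j^s=\hat y_j+s(y_j-\hat y_j)$. Then
$$Z=\sum_j\langle u_j,x_j-m_\eta(\hat y_j)\rangle+\sum_j\langle u_j,m_\eta(\hat y_j)-m_\eta(y_j^s)\rangle-\sum_j\langle u_j,x_j'-m_\eta(y_j^s)\rangle.$$
Stop these sums as in Step 3. The middle one is at most $\Lambda^{-2}$ in absolute value. The first is a sub-Gaussian martingale, and the last is conditionally sub-Gaussian. Both have variance proxy $\Lambda^{-2}$. Hence $\mathbb E[(|Z|-1)_+1_{\mathcal E}]$ is negligible.

Let $\hat\ell\in[-1,1]$ be the conditional mean of the clipped $Z$. By Markov's inequality, $|\ell-\hat\ell|$ is negligible on an event $\mathcal G\subseteq\mathcal E$ that holds w.o.p. Together with (8), this makes $\mathbb E_Q|e^\ell-e^{\hat\ell}|$ negligible.

By the Poisson generating function, the conditional acceptance probability is $e^{\hat\ell-1}\ge e^{-2}$. The accepted law is thus proportional to $e^{\hat\ell}Q$, which is negligibly far from $e^\ell Q$. W.o.p. $C\Lambda$ attempts suffice.

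**Step 5: cost.** There are $\tilde O(\eta^{-1/2})$ windows, each needing $\tilde O(1)$ rounds. A round has $\tilde O(\eta^{-1/2})\le\tilde O(W)$ local calls, each using $\tilde O(\eta S)$ gradients. Since $\tau\le\eta S$, the total time is $\tilde O(S\sqrt\eta)$ and the total work is $\tilde O(S)$. This proves Theorem 2. ∎

*Proof of Corollary 3.* Take $\varepsilon=1/L$, and let $B$ be a sufficiently large polylogarithmic factor. If $T\le BS$, divide the workers into groups of size $\lceil BS/T\rceil$. By Theorem 2, each group produces a sample within time $T$. If $T>BS$, each worker alone produces $\lfloor T/(BS)\rfloor$ samples. In both cases we obtain $N=\tilde\Omega(L/S)$ independent $\varepsilon$-samples. The average of $\phi$ over them has bias at most $2\varepsilon$ and variance at most $1/N$. ∎

## E Proof of Theorem 4

Put $\eta=1/\rho$. In this appendix, "polynomial" and $\tilde O$ refer to the parameter $M$ of Theorem 4.

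**Lemma 10.** *Fix polynomial bounds on $\|y\|$ and $1/\delta$. If $W$ and $\tau$ exceed a suitable polynomial, then $\pi_\eta(\cdot|y)$ can be sampled to total variation error $\delta$ in time $\tilde O(\tau)$.*

*Proof.* Substitute $x=y+\sqrt\eta z$. The target becomes $q\propto e^{-\Phi}$, where $\min\Phi=0$, $I\preceq\nabla^2\Phi\preceq bI$ and $b=1+\kappa$. Its stochastic gradient, again written $g=\nabla\Phi+\xi$, has variance at most $\eta\sigma^2=\tau$.

Let $n=\tilde O(1)$ be a large integer. Start from $\mathcal N(0,I/2b)$. If $z^*$ is the minimizer of $\Phi$, this law has density at most $(2b)^{d/2}e^{b\|z^*\|^2}$ with respect to $q$. So it is at most $e^{\ell_0}q$ for a polynomial $\ell_0\ge9n+d$.

*Step 1: noisy trajectories.* A noisy epoch draws $P\sim\gamma$ and a duration with density $(8-t)/32$. The position moves with velocity $P$. At the times of a grid with spacing $h$ and uniformly random offset, the momentum receives the kick $P\leftarrow P-hg$. Put $\iota=h(\tau+b\ell_0)$, which will be small.

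Suppose the initial position has relative entropy $K_0\le\ell$ with respect to $q$, where $1\le\ell\le2\ell_0$. Let $E=\Phi(z)+\|P\|^2/2$ be the energy. We claim that the final relative entropy $K$ and the energy change $\Delta E$ satisfy
$$K\le\tfrac78K_0+C\iota,\qquad\mathbb E|\Delta E|\le C\sqrt{\iota\ell}.\tag{9}$$

Condition on the offset. Convexity gives $\mathbb E_qe^{\Phi/2}\le2^d$. By the Donsker–Varadhan inequality, the initial mean energy is at most $C\ell_0$. In free flight, $|\dot E|\le\sqrt b\,E$.

Consider a kick $p\to p'=p-hg$ at position $z$. Compare the energies half a step before and after it, extending the free flight at the two ends of the epoch if necessary. By Taylor's formula, the difference is
$$-h\big\langle\xi,\,p-\tfrac h2\nabla\Phi(z)\big\rangle+\tfrac12h^2\|\xi\|^2+r,\qquad|r|\le\tfrac18bh^2(\|p\|^2+\|p'\|^2).$$
The first term is a martingale difference. By Gronwall's inequality, $\mathbb EE_t\le C\ell_0$ on $[0,8]$. All other terms, including the two end corrections, therefore have total expected absolute value at most $C\iota$.

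Free flight preserves the entropy of the pair (position, momentum). A kick cannot decrease it, because $g$ is independent of the momentum given the position. So the relative entropy $H_t$ with respect to $q\otimes\gamma$ is at most $K_0+C\iota$.

The covariance $\Sigma(z)$ of $\xi$ has trace at most $\tau$, so $\mathbb E_\gamma\exp(p^\top\Sigma p/4\tau)\le\sqrt2$. The Donsker–Varadhan inequality gives $\mathbb E\langle\xi,p\rangle^2\le4\tau(H_{t-}+1)$. Also $\mathbb E\langle\xi,\nabla\Phi\rangle^2\le C\tau b\ell_0$. The martingale thus has variance at most $C\iota\ell$. This proves the second part of (9).

For the first part, apply Appendix C with $\nu=q$ and $\omega=0$. Between kicks,
$$F''\le2H_t-3K_t+\chi_t.\tag{10}$$
By (4), unbiasedness and convexity, a kick at time $t$ changes $F'$ by at most $-h\chi_t$. The function $\chi_t$ is bounded by $C\ell_0$ and is $C\sqrt b\,\ell_0$-Lipschitz. So in (5) the kicks form a Riemann sum that cancels the integral of $\chi_t$ up to $C\iota$. This gives $3\int_0^8(8-t)K_t\,dt\le66K_0+C\iota$, and (9) follows.

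A *proposal* consists of $J=\lceil C\log\ell_0\rceil$ independent noisy epochs, and $\Delta E$ now denotes the sum of their energy changes. Choose $h$ so that $\iota=c/(Jn)^2$, with $c$ small. If $\tau\ge b\ell_0$, one worker computes a proposal in time $\tilde O(\tau)$. By (9), for any starting law with relative entropy at most $\ell\in[1,2\ell_0]$,
$$\mathrm{TV}(\text{proposal},q)\le0.1,\qquad\mathbb E|\Delta E|\le\ell/(100n).\tag{11}$$

*Step 2: correction with a tolerance.* Let $\mathsf M_a$ be the kernel that accepts a proposal with probability $\min(1,e^{a-\Delta E})$ and otherwise stays put.

Fix the durations, the grids and the randomness of the oracle calls. The proposal is then a composition of volume-preserving shears of the position and the $J$ momenta. It is inverted by negating the momenta and reversing the schedule. The reversed schedule has the same law as the original. So $\mathsf M_0$ is a Metropolis kernel for $q$. Comparing acceptance probabilities gives
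$$q\mathsf M_0=q,\qquad q\mathsf M_a\le(1+e^a)q.$$

*Step 3: warming up.* Suppose the current law is at most $e^\ell q$, with $8n\le\ell\le\ell_0$. Put $a=\ell/(4n)\ge2$, so that $2(1+e^a)\le e^{2a}$.

Let $\mu$ be any law with $\mu\le e^{2\ell}q$. By (11) and Markov's inequality, the rejection probability from $\mu$ is at most $0.08$. So $\mathrm{TV}(\mu\mathsf M_a,q)\le0.2$. We can therefore write $\mu\mathsf M_a=\frac12\mu'+\frac12\mu''$, with probability laws $\mu'\le2q$ and $\mu''\le2\mu\mathsf M_a$.

Apply this splitting $n$ times, always to the second component. That component stays below $e^{\ell+2an}q\le e^{2\ell}q$. After $n$ steps its weight is $2^{-n}$, and we discard it. Every other component is at most $e^{2an}q=e^{\ell/2}q$. Thus $\ell$ has been halved. After $O(\log\ell_0)$ such stages the law is at most $e^{8n}q$, apart from the discarded mass.

*Step 4: convergence.* Now apply $\mathsf M_0$, which preserves the bound $\mu\le e^{8n}q$. Write $\mu-q=t(\mu_+-\mu_-)$ with $t=\mathrm{TV}(\mu,q)$. While $t\ge e^{-n}$, both $\mu_\pm$ are at most $e^{9n}q$. By (11), both are mapped to within $0.2$ of $q$. So $t$ shrinks by a factor $0.4$ at each step. After $n$ steps the total error is $O(2^{-n}\log\ell_0)\le\delta/2$.

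*Step 5: evaluating the test.* The only unknown part of $\Delta E$ is $\Phi(z')-\Phi(z)$, where $z,z'$ are the endpoints of the proposal. In one round, the workers average $\langle g,z'-z\rangle$ over $W\tau$ uniform points of the segment between them. The root mean square error is at most
$$\big(\|z'-z\|+b\|z'-z\|^2\big)/\sqrt W.$$
Apart from the discarded mass, $z$ and $z'$ have polynomial second moments. The acceptance probability is $1$-Lipschitz in $\Delta E$. So a polynomial $W$ makes the accumulated error at most $\delta/2$. ∎

*Proof of Theorem 4.* Run polynomially many independent copies of Lemma 10, at a sufficiently small inverse-polynomial error, and average them. By Chebyshev's inequality, this estimates $\nabla V(y)=(y-m_\eta(y))/\eta$ to any inverse-polynomial accuracy $\delta$, with failure probability $\delta$. We can do so at polynomially many points at once, in time $\tilde O(\tau)$.

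It remains to simulate
$$dY=P\,dt,\qquad dP=-\nabla V(Y)\,dt-P\,dt+\sqrt2\,dB.$$
We use Lu's theorem [17, Theorem 2.3] in the following special case. If $V$ is smooth and $\frac12$-strongly convex, with bounded derivatives of every order at least two, then the relative entropy with respect to $\nu\otimes\gamma$ decays by the factor $Ce^{-t/C}$, with $C$ absolute. Our $V$ qualifies. Its higher derivatives are multiples of cumulants of $\pi_\eta(\cdot|y)$, which are bounded uniformly in $y$.

Start from $Y\sim\mathcal N(0,(1+\eta)I)$ and $P\sim\gamma$. Time $t_*=C\log M$ gives total variation error $\varepsilon/10$. The energy $V-\min V+\|P\|^2/2$ is nonnegative and has drift at most $d$. By the maximal inequality, there is a polynomial $R$ such that $Y$, $P$ and $B$ stay within radius $R$ until $t_*$, with probability at least $1-\varepsilon/10$.

Use windows of length $\sqrt\eta$ and a grid of spacing $\delta_0$. In each window, fix the Brownian path and let $Y^0$ be constant. Define $(Y^{k+1},P^{k+1})$ by the equations above, with $\nabla V(Y)$ replaced by a fresh estimate of $\nabla V(Y^k)$ at the latest grid time. All estimates in one sweep are computed in parallel, and the resulting linear equations can be simulated exactly on the grid. Keep the iterate obtained after $O(\log M)$ sweeps. Its drift is adapted, if we reveal all estimates attached to a grid time at that time.

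Stop when an estimate fails, or when the kept path or $B$ leaves radius $R$. Until then, since $\nabla V$ is $1/\eta$-Lipschitz,
$$\sup\|Y^{k+1}-Y^k\|\le\tfrac12\sup\|Y^k-Y^{k-1}\|+\eta\delta.$$
The first difference is polynomial, so all query points have polynomial norm. The drift of the kept path differs from the exact drift by at most $4\delta+R\delta_0/\eta$.

Continue with the exact diffusion after stopping. By Girsanov's theorem, the resulting path law has relative entropy at most $t_*(4\delta+R\delta_0/\eta)^2$ with respect to the exact path law. Choose $\delta_0$, and then $\delta$, inverse-polynomially small. We can make both the total variation distance and the probability of a failed estimate at most $\varepsilon/10$. Stopping then occurs with probability at most $4\varepsilon/10$.

A last call of Lemma 10 at $Y_{t_*}$ gives an $\varepsilon$-sample. There are $\tilde O(\sqrt\rho)$ sweeps, each taking time $\tilde O(\tau)$. ∎

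## F Proof of Proposition 5 and Theorem 6

*Proof of Proposition 5.* Compare $\mathcal N(0,I)$ with the same law shifted by $\delta\le1$ in the first coordinate. Let the gradient noise be $\mathcal N(0,\sigma^2/4)$ in that coordinate, which satisfies both conditions. The two transcripts have relative entropy at most $2L\delta^2/\sigma^2$. For $\delta=1$, the targets are at total variation distance more than $0.38$, and Pinsker's inequality gives the first claim. The two values of $\bar\phi$ differ by at least $c\delta$. Le Cam's two-point method with $\delta^2=\min\{1,\sigma^2/(4L)\}$ gives the second. ∎

For Theorem 6 we use the following form of the lower bound of Bubeck et al.

**Lemma 11** ([22]). *For each $k$ there is $c>0$ such that the following holds for large $n$ and $N\le c\sqrt n/\log^2n$. Consider a randomized algorithm that makes $N$ rounds of at most $n^k$ value and subgradient queries in the unit ball of $\mathbb R^n$. There is a $1$-Lipschitz convex function $f$ on the ball such that, with probability at least $0.9$, every query $z$ has $f(z)-\min f\ge c/\sqrt N$.*

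*Proof of Theorem 6.* Given such an $f$, put $\tilde f=f-f(0)+2$. Extend it to $\mathbb R^n$ by
$$F(x)=t\tilde f(x/t),\qquad t=\max(1,\|x\|).$$
The perspective of $\tilde f$ is jointly convex and nondecreasing in $t$. So $F$ is convex and $5$-Lipschitz, and $F(x)\ge\tilde f(x/t)$. Once $f(0)$ is known, one query to $f$ gives a subgradient of $F$.

Let $\bar F=F*\mathcal N(0,n^{-2}I)$. Then $|\bar F-F|\le5/\sqrt n$ and $0\preceq\nabla^2\bar F\preceq5nI$. Define
$$U(\theta)=\tfrac12\|\theta\|^2+GB\,\bar F(\theta/B),\qquad g(\theta)=\theta+\frac{\mathsf b}{p}\,G\,\nabla F(\theta/B+\zeta/n),$$
where $\mathsf b\sim\mathrm{Bernoulli}(p)$ and $\zeta\sim\gamma$. If $n<d$, append independent standard Gaussian coordinates. The oracle is unbiased, with variance at most $25G^2/p$. We use the following parameters.

| Part | $n$ | $B$ | $G$ | $p$ |
|---|---|---|---|---|
| (a) | $\rho^3$ | $1$ | $\sqrt\rho/5$ | $1/\tau$ |
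| (b) | $\lfloor\rho^{2/3}\rfloor$ | $\sqrt n$ | $\sqrt\rho/5$ | $1/\tau$ |
| (c) | $\rho^3$ | $\sqrt n$ | $n^{3/4}$ | $1$ |

In each case $\nabla^2U\preceq(1+5Gn/B)I\preceq\rho^4I$ and $\|\theta^*\|\le5G\le\rho^3$. Condition (BV) holds in (a) and (b). In (c) the noise is bounded by $10G$, so (LT) holds when $\tau\ge\rho^5$.

*Simulation.* Split time into $R=\lceil T/\tau\rceil$ blocks of length $\tau$. We may assume $R\le\rho$. Within a block, a worker's queries depend only on earlier blocks and on its own answers. Only queries with $\mathsf b=1$ involve $f$.

In (a) and (b), with probability $0.99$, no worker makes more than $C_k\log\rho$ such queries in any block. Group the first such query of every worker into one round, the second into the next, and so on. This simulates the algorithm with $C_kR\log\rho$ rounds of width $W$. In (c) each block is a single round. We add one round for $f(0)$, and one to query the projection $z$ of $\theta/B$ onto the unit ball, where $\theta$ is the output restricted to its first $n$ coordinates.

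If $U(\theta)\le\min U+\Delta$, comparison with $B$ times a minimizer of $f$ gives
$$f(z)-\min f\le\frac{\Delta+B^2/2}{GB}+\frac{10}{\sqrt n}.\tag{12}$$

*Part (a).* Here $\Delta=1$, so the right side of (12) is $O(\rho^{-1/2})$. Apply Lemma 11 with $N$ a small multiple of $\rho$. It forces $C_kR\log\rho+2>N$.

*Parts (b) and (c).* Work in the first $n$ coordinates. Convexity and integration by parts give
$$\mathbb E_\pi U-\min U\le\mathbb E_\pi\langle\nabla U(\theta),\theta-\theta^*\rangle=n.$$
So a $0.1$-sample satisfies (12) with $\Delta=10n$, with probability at least $0.8$. In both cases the right side is $O(n^{-1/4})$.

Apply Lemma 11 with $N=\lfloor c\sqrt n/\log^2n\rfloor$. Its error bound is of order $n^{-1/4}\log n$, which is larger. So the simulation must use more than $N$ rounds. In (b) this gives $R\ge c'\rho^{1/3}/\log^3\rho$. In (c) it gives $R+2>N\ge c'\rho^{3/2}/\log^2\rho$, which contradicts $R\le\rho$. ∎
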